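# A Short Proof of the Mixture Limit for Label Noise Levels under Bernoulli Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled observations can be detected by averaging a measure of label noise over the random subsets that contain each observation. Liu, Jin and Han (2026) support this approach by showing, through an independent coupling, that the empirical distribution of these averages converges almost surely to a mixture of two asymptotically normal laws. This paper gives a one-page proof that uses no information about the dependence among observations. One algebraic identity gives the variance and asymptotic normality of a single average. The variances are summable in the sample size, and the mixture limit follows, uniformly over Lipschitz test functions and with an improved rate. We also show that the limit cannot be strengthened to uniform convergence of distribution functions, and we identify the randomly shifted normal mixture that appears at that finer scale.

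**Keywords:** Bernoulli random sampling, label noise, empirical distribution, ratio estimator

## 1 Introduction

A classifier trained on wrongly labeled observations may learn the errors along with the signal, so it is useful to find such observations before training (Frénay and Verleysen, 2014). Liu, Jin and Han (2026), hereafter LJH, draw $M$ Bernoulli random subsets of a dataset of size $N$ and score each observation using the subsets that contain it. Their theory concerns the mean label noise level $\tilde l_z$ of the subsets containing $z$. Their main result, Corollary 2.1, states that if $M\ge N^\eta$, the empirical distribution of these means converges almost surely to a mixture of two asymptotically normal laws with variances $O(1/(MN))$.

Earlier analyses of such scores fall into two groups. The first addresses their joint distribution. LJH study positive quadrant dependence and note that the available strong law does not apply. They then construct $NM$ auxiliary random subsets, compare the original and coupled scores in mean square and almost surely, pass to a countable dense family of test functions, and apply a strong law to the coupled scores. We know of no other proof of their result. We have not had access to their supplementary material, so our comparison is with the argument laid out in their main text.

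The second group bounds the scores one at a time. Wang and Jia (2023) apply Hoeffding's inequality to averages of a bounded utility over Bernoulli subsets. Related concentration arguments are used in quantitative group testing (Feige and Lellouche, 2020; Li et al., 2026). Boundedness alone gives errors of order $\sqrt{\log N/M}$, and yields neither the variance order $1/(MN)$ nor the normal components.

This paper takes the one-at-a-time viewpoint of the second group and combines it with the classical linearization of a ratio estimator (Cochran, 1977). The linearization shows that each $\tilde l_z$ is asymptotically normal, with variance $O(N^{-1-\eta})$. This bound is summable in $N$. Hence the average squared distance of the scores from their means tends to zero almost surely, however the scores depend on one another. The proof needs no coupling, covariance estimate, dense family of test functions, or strong law for the scores. The two coupling estimates of LJH follow as by-products.

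We further determine what happens at the scale of the standard deviation, where the dependence does matter. This complement is not used in the proof of the main result. It relies on negative association (Joag-Dev and Proschan, 1983), which Hahn-Klimroth and Müller (2021) also use to analyze pooled data.

Section 2 gives the setup and the main result. Section 3 treats separation and the finer scale, and Section 4 concludes. All proofs appear in the Supplementary Material below, where **Section S1 is the entire proof of the main result**.

## 2 Problem setup and the mixture limit

### 2.1 Dataset with label noise, Bernoulli random subsets, and conventions

The dataset $D=D_1\cup D_2$ has $N$ observations, of which $N_1$ are clean and $N_2$ are noisy. Each observation is independently noisy with probability $\pi_2=1-\pi_1\in(0,1)$, so almost surely
$$
p:=N_2/N\to\pi_2 .
$$
We condition throughout on a realization of the data with this property. Almost sure conclusions then also hold unconditionally, by Fubini's theorem.

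Fix $q\in(0,1)$ and $\eta>0$, and assume throughout that $M=M(N)\ge N^\eta$. Let $\xi_{z,m}$, for $z\in D$ and $1\le m\le M$, be i.i.d. $\mathrm{Be}(q)$, and put $B_m=\{z:\xi_{z,m}=1\}$. Nothing is assumed about the relation between the samples for different $N$. All limits are as $N\to\infty$.

**Definition 2.1 (Label noise levels).** For nonempty $B\subset D$ and for $z\in D$, let
$$
l(B)=\frac{\#(B\cap D_2)}{\#B},\qquad T_z=\sum_{m=1}^M\xi_{z,m},\qquad \tilde l_z=\frac1{T_z}\sum_{m=1}^M\xi_{z,m}\,l(B_m).
$$
For $z\in D_i$, let $l_i$ have the law of $l(B_1)$ given $z\in B_1$, and let $L_i$ have the law of $\tilde l_z$. By symmetry, these laws depend on $z$ only through $i$. Write
$$
\mu_i=\mathbb E\,l_i,\qquad v_i=\operatorname{Var}(l_i),\qquad \sigma_i^2=\operatorname{Var}(L_i).
$$

We set $l(\emptyset)=p$, and $\tilde l_z=\mu_i$ if $z\in D_i$ and $T_z=0$. The probability that some $T_z$ vanishes is at most $N(1-q)^M$, which is summable. Thus, almost surely, the second convention is used for only finitely many $N$.

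Definition 2.2 of LJH prints $\#D$ in the denominator of $l(B)$, whereas their Lemma 2.1 and numerical examples use $\#B$. We follow the latter. Section S1 also covers the printed version.

### 2.2 The distribution of a single mean label noise level $\tilde l_z$

Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, let $\Rightarrow$ denote convergence in distribution, and put
$$
\kappa^2=\frac{(1-q)\pi_1\pi_2}{q},\qquad \sigma^2=\frac{\kappa^2}{qMN}.
$$
The first lemma describes one subset.

**Lemma 2.1.** For $i=1,2$, we have $\|l_i-\mu_i\|_4=O(N^{-1/2})$ and $Nv_i\to\kappa^2$.

Given $T_z$, the score $\tilde l_z$ is an average of $T_z$ independent copies of $l_i$. This leads to the two components of the mixture.

**Lemma 2.2.** For $i=1,2$, we have $\mathbb E L_i=\mu_i$, $\ \sigma_i^2\sim\sigma^2$, and $(L_i-\mu_i)/\sigma_i\Rightarrow\mathcal N(0,1)$.

### 2.3 The empirical distribution of $\{\tilde l_z\}_{z\in D}$

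Define the empirical distributions
$$
\nu=\frac1N\sum_{z\in D}\delta_{\tilde l_z},\qquad \nu_i=\frac1{N_i}\sum_{z\in D_i}\delta_{\tilde l_z}.
$$
LJH establish convergence by integrating against a fixed function $g$ with bounded derivative. We treat all such functions at once, using the Wasserstein distance
$$
d(\lambda,\lambda')=\sup\Big\{\Big|\int g\,d\lambda-\int g\,d\lambda'\Big| : g \text{ is 1-Lipschitz}\Big\}.
$$

**Theorem 2.1 (Mixture limit).** Let $M\ge N^\eta$. For $i=1,2$, let $\Lambda_i$ be either the law of $L_i$ or $\mathcal N(\mu_i,\sigma_i^2)$.

1. With probability 1, $\ d(\nu,\ \pi_1\Lambda_1+\pi_2\Lambda_2)\to0$.
2. Each component satisfies $(L_i-\mu_i)/\sigma_i\Rightarrow\mathcal N(0,1)$, with $\sigma_i^2=O(1/(MN))$.
3. Within each class, $\mathbb E\,d(\nu_i,\Lambda_i)^2\le4\sigma_i^2$. Moreover, for every $\alpha<\eta/2$, with probability 1, $\ d(\nu_i,\Lambda_i)=o(N^{-\alpha})$.

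Parts 1 and 2 give Corollary 2.1 of LJH, and part 3 adds rates. The same argument recovers their Lemmas 2.3 and 2.4 for an arbitrary coupling.

**Corollary 2.1.** Suppose that each $\tilde l'_z$ has the same law as $\tilde l_z$, and that $g$ is Lipschitz. Then
$$
\mathbb E\Big(\sum_{z\in D_i}\big(g(\tilde l_z)-g(\tilde l'_z)\big)\Big)^2=O(N/M),\qquad i=1,2.
$$
For every $\alpha<\eta/2$, and in particular for $\alpha=\eta/3$, with probability 1,
$$
\frac1N\sum_{z\in D}\big(g(\tilde l_z)-g(\tilde l'_z)\big)=o(N^{-\alpha}).
$$

Both components concentrate near $\pi_2$, so a fixed test function cannot distinguish them in the limit. The next section examines them at the scale $\sigma$.

## 3 Separation of clean and noisy observations at the scale of their fluctuations

### 3.1 The mean gap and the midpoint cut

The two means have a closed form.

**Lemma 3.1.** We have $\mu_1=p(1-\gamma)$ and $\mu_2=\mu_1+\gamma$, where
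$$
\gamma=\frac{1-q-(1-q)^N}{q(N-1)}>0 .
$$

Comparing this gap with $\sigma$ shows when the components are well separated. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.1.** Declare $z$ noisy when $\tilde l_z\ge(\mu_1+\mu_2)/2$. The expected proportion of misclassified observations is $\Phi(-\gamma/(2\sigma))+o(1)$, and
$$
\frac\gamma\sigma\sim\sqrt{\frac{(1-q)M}{\pi_1\pi_2N}} .
$$
Hence this proportion tends to zero if and only if $M/N\to\infty$.

### 3.2 A common random shift of the two components

All scores are computed from the same subsets, so they share the fluctuation
$$
\bar Y=\frac1M\sum_{m=1}^M\big(l(B_m)-p\big).
$$
It accounts asymptotically for a fraction $q$ of the variance of each score.

**Lemma 3.2.** We have $\bar Y/\sigma\Rightarrow\mathcal N(0,q)$. With probability 1, for $i=1,2$,
$$
\sup_{t\in\mathbb R}\left|\nu_i\big((-\infty,\ \mu_i+\bar Y+t\sigma]\big)-\Phi\Big(\frac t{\sqrt{1-q}}\Big)\right|\to0 .
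$$

Thus the distribution function of $\nu$ is uniformly approximated by that of $\sum_i\pi_i\,\mathcal N(\mu_i+\bar Y,(1-q)\sigma^2)$. The shift cannot be dropped.

**Corollary 3.2.** Let $F_\nu$ and $F$ be the distribution functions of $\nu$ and $\lambda=\pi_1\Lambda_1+\pi_2\Lambda_2$. With probability bounded away from zero for large $N$,
$$
\sup_x|F_\nu(x)-F(x)|\ge\pi_1/4\qquad\text{and}\qquad d(\nu,\lambda)\ge\pi_1\sigma/4 .
$$
The same holds if the weights $\pi_i$ in $\lambda$ are replaced by $N_i/N$.

Consequently, the mean square rate in Theorem 2.1 has the optimal order, and the mixture limit would be false if read as uniform convergence of distribution functions. This does not conflict with LJH, who work with fixed test functions.

As an illustration, take their values $N=1000$, $N_2=200$, $q=0.4$ and $M=2\times10^6$. The formulas give $\gamma\approx1.5\times10^{-3}$ and $\sigma\approx1.7\times10^{-5}$. Each histogram peak has standard deviation about $1.3\times10^{-5}$. Between runs, the two peaks move together with standard deviation about $1.1\times10^{-5}$.

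## 4 Conclusions

The mixture limit of LJH follows from the distribution of a single score, because the variance of that score is summable in $N$. The dependence among scores appears only at the scale $\sigma$, where it produces a common shift and narrower components. These results concern the label noise levels themselves. We make no claim about their approximation by cross-validation errors, which LJH treat under additional assumptions.

## Supplementary Material

### S1 Proof of the main result

If $X_1,\dots,X_n$ are independent and centered with $|X_j|\le1$, expanding the fourth power gives
$$
\mathbb E(X_1+\dots+X_n)^4\le n+3n(n-1)\le3n^2. \tag{S.1}
$$

**Proof of Lemma 2.1.** Fix $z\in D_i$. Let $\xi_z=1$, let the other $\xi_u$ be i.i.d. $\mathrm{Be}(q)$, and put $B=\{u:\xi_u=1\}$. Then $l(B)$ has the law of $l_i$. Set $w_u=\mathbb I\{u\in D_2\}-p$ and
$$
Y=l(B)-p,\qquad U=\frac1{qN}\sum_{u\in D}w_u(\xi_u-q),\qquad V=\frac1{qN}\sum_{u\in D}(\xi_u-q).
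$$
Since $\sum_uw_u=0$ and $1+V=\#B/(qN)$, we have $Y(1+V)=U$, that is,
$$
Y=U-YV. \tag{S.2}
$$
The terms with $u=z$ contribute $O(1/N)$ to $U$ and $V$, so (S.1) gives $\|U\|_4,\|V\|_4=O(N^{-1/2})$. Now use (S.2) twice, first with $|Y|\le1$ and then with the Cauchy–Schwarz inequality:
$$
\|Y\|_4\le\|U\|_4+\|V\|_4=O(N^{-1/2}),\qquad \|Y-U\|_2\le\|Y\|_4\|V\|_4=O(N^{-1}).
$$
The first bound gives $\|l_i-\mu_i\|_4\le2\|Y\|_4=O(N^{-1/2})$. By the second, the standard deviations of $Y$ and $U$ differ by $O(1/N)$. Finally, $\sum_uw_u^2=Np(1-p)$, so
$$
N\operatorname{Var}(U)=\frac{1-q}{qN}\big(Np(1-p)-w_z^2\big)\to\kappa^2 .\qquad\square
$$

**Proof of Lemma 2.2.** Fix $z\in D_i$ and write $T=T_z\sim\mathrm{Bin}(M,q)$. Conditioning on $T$ gives
$$
\mathbb EL_i=\mu_i,\qquad \sigma_i^2=v_i\,\mathbb E[T^{-1};T>0].
$$
By (S.1) and Markov's inequality, $\mathbb P(|T/(qM)-1|>\varepsilon)=O(M^{-2})$ for each $\varepsilon>0$. Since $qM/T\le M$ when $T>0$, it follows that $\mathbb E[qM/T;T>0]\to1$. Therefore $\sigma_i^2\sim v_i/(qM)\sim\sigma^2$.

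The variables $X_m=\xi_{z,m}(l(B_m)-\mu_i)$ are i.i.d. and centered, with variance $qv_i$. By Lemma 2.1, the Lyapunov ratio $\mathbb EX_1^4/(M(qv_i)^2)$ is $O(1/M)$. On $\{T>0\}$,
$$
\frac{\tilde l_z-\mu_i}{\sqrt{v_i/(qM)}}=\frac{qM}{T}\cdot\frac{X_1+\dots+X_M}{\sqrt{qMv_i}} .
$$
The first factor tends to 1 in probability. The second converges in distribution to $\mathcal N(0,1)$ by Lyapunov's central limit theorem. $\square$

**Proof of Theorem 2.1.** Part 2 is Lemma 2.2. Put
$$
\Delta_i^2=\frac1{N_i}\sum_{z\in D_i}(\tilde l_z-\mu_i)^2 .
$$
By linearity of expectation, $\mathbb E\Delta_i^2=\sigma_i^2=O(N^{-1-\eta})$. Hence, for $\alpha<\eta/2$,
$$
\mathbb E\sum_NN^{2\alpha}\Delta_i^2<\infty .
$$
The series is therefore finite almost surely, and so $\Delta_i=o(N^{-\alpha})$ almost surely.

If $g$ is 1-Lipschitz, the Cauchy–Schwarz inequality shows that $\int g\,d\nu_i$ is within $\Delta_i$ of $g(\mu_i)$, and that $\int g\,d\Lambda_i$ is within $\sigma_i$ of $g(\mu_i)$. Thus
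$$
d(\nu_i,\Lambda_i)\le\Delta_i+\sigma_i,
$$
which proves part 3. Since $\nu=(1-p)\nu_1+p\nu_2$ and $d(\Lambda_1,\Lambda_2)\le1+\sigma_1+\sigma_2$,
$$
d(\nu,\pi_1\Lambda_1+\pi_2\Lambda_2)\le\sum_{i=1}^2(\Delta_i+\sigma_i)+|p-\pi_2|(1+\sigma_1+\sigma_2)\to0
$$
almost surely. This is part 1. $\square$

**Proof of Corollary 2.1.** Define $\Delta_i'$ from the $\tilde l'_z$ in the same way. It satisfies the same bounds as $\Delta_i$, since only the marginal laws were used. If $g$ has Lipschitz constant $C_g$, then
$$
\Big|\sum_{z\in D_i}\big(g(\tilde l_z)-g(\tilde l'_z)\big)\Big|\le C_gN_i(\Delta_i+\Delta'_i).
$$
The right side has second moment at most $4C_g^2N^2\sigma_i^2=O(N/M)$, and it is almost surely $o(N^{1-\alpha})$. $\square$

*The denominator $\#D$.* If $l(B)=\#(B\cap D_2)/N$, then $Nl_i$ is a binomial variable plus a constant. Lemma 2.1 is then immediate from (S.1), with $\kappa^2=q(1-q)\pi_2$, and the rest of Section S1 is unchanged.

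### S2 Proofs for Section 3

**Proof of Lemma 3.1.** For a nonempty Bernoulli subset $B$, the level $l(B)$ is the average of the indicators $\mathbb I\{u\in D_2\}$ with weights $\mathbb I\{u\in B\}/\#B$. These weights sum to 1.

Given $z\in B$, let $a$ be the expected weight of $z$, and let $b=(1-a)/(N-1)$ be that of any other observation. By symmetry, $Nqa=\mathbb P(B\ne\emptyset)=1-(1-q)^N$. Now $\mu_1=N_2b$ and $\mu_2=a+(N_2-1)b$. The claim follows from $a-b=(Na-1)/(N-1)=\gamma$ and $Nb=1-\gamma$. $\square$

**Proof of Corollary 3.1.** The expected proportion is
$$
(1-p)\,\mathbb P(L_1-\mu_1\ge\gamma/2)+p\,\mathbb P(L_2-\mu_2<-\gamma/2).
$$
By Lemma 2.2, the distribution functions of $(L_i-\mu_i)/\sigma$ converge to $\Phi$. The convergence is uniform because $\Phi$ is continuous. Finally, $\gamma\sim(1-q)/(qN)$. $\square$

The proof of Lemma 3.2 uses three published results.

- **Marcinkiewicz–Zygmund inequality** (Chow and Teicher, 1997). For independent centered $X_j$ and $r\ge2$, we have $\|\sum_{j\le n}X_j\|_r\le C_r\sqrt n\max_j\|X_j\|_r$.
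- **Berry–Esseen inequality** (Chow and Teicher, 1997). Suppose a sum of independent variables has variance $H>0$, and their third absolute central moments total at most $K$. Then the distribution function of the standardized sum is uniformly within $CK/H^{3/2}$ of $\Phi$.
- **Negative association, NA** (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). A uniformly random permutation of a fixed real vector is NA. Unions of independent NA families are NA, and so are nondecreasing functions of disjoint subfamilies of an NA family. An average of $n$ NA indicators deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

Write $X=O_*(b)$ if $\|X\|_r=O(b)$ for every fixed $r\ge2$. Such bounds multiply, by Hölder's inequality. If $X=O_*(N^{-\varepsilon})$ with $\varepsilon>0$, then $X\to0$ almost surely, since $\sum_N\mathbb E|X|^r<\infty$ for large $r$.

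**Proof of Lemma 3.2.** Fix $i$. Put $Y_m=l(B_m)-p$, $\ \rho_m=\#(B_m\cap D_i)/N_i$ and $\bar\rho=M^{-1}\sum_m\rho_m$.

*Step 1: moments.* Given its size, $B_m$ is uniform, so $\mathbb EY_m=0$. Identity (S.2) also holds when no observation is forced into the subset, including when the subset is empty. Repeating the proof of Lemma 2.1 with the Marcinkiewicz–Zygmund inequality gives $Y_m=O_*(N^{-1/2})$ and $N\,\mathbb EY_m^2\to\kappa^2$. The same inequality gives
$$
\rho_m-q=O_*(N^{-1/2}),\qquad \bar Y=O_*((MN)^{-1/2}),\qquad \bar\rho-q=O_*((MN)^{-1/2}).
$$
Since $\operatorname{Var}(\bar Y)\sim q\sigma^2$, Lyapunov's theorem yields $\bar Y/\sigma\Rightarrow\mathcal N(0,q)$.

*Step 2: conditional concentration.* Fix $t$ and set
$$
x=\mu_i+\bar Y+t\sigma,\qquad \beta_m=\sqrt N\,(l(B_m)-x),\qquad S_z=M^{-1/2}\sum_m\beta_m\xi_{z,m}.
$$
Almost surely, for large $N$, all $T_z$ are positive. In that case $\tilde l_z\le x$ is equivalent to $S_z\le0$.

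Let $\mathcal F$ be generated by all the counts $\#(B_m\cap D_j)$. Given $\mathcal F$, the $\beta_m$ are constants, and the vectors $(\beta_m\xi_{z,m})_{z\in D_i}$, $1\le m\le M$, are independent uniformly random permutations of fixed vectors. Hence the indicators $\mathbb I\{S_z>0\}$, $z\in D_i$, are conditionally NA and identically distributed. The bound $2e^{-2N_i\varepsilon^2}$ is summable in $N$, so the Borel–Cantelli lemma gives, almost surely,
$$
\nu_i((-\infty,x])-\mathbb P(S_z\le0\mid\mathcal F)\to0\qquad(z\in D_i). \tag{S.3}
$$

*Step 3: conditional normality.* Given $\mathcal F$, the variables $\xi_{z,m}\sim\mathrm{Be}(\rho_m)$ are independent over $m$. The conditional mean, variance and third-moment bound for $S_z$ are
$$
A=M^{-1/2}\sum_m\rho_m\beta_m,\qquad H=M^{-1}\sum_m\rho_m(1-\rho_m)\beta_m^2,\qquad K=M^{-3/2}\sum_m|\beta_m|^3 .
$$
Let $\varepsilon_N=N^{-1/2}+M^{-1/2}$. Lemma 3.1 gives $\mu_i-p=O(1/N)$, so $\beta_m=\sqrt N\,Y_m+O_*(\varepsilon_N)$. Therefore $K=O_*(M^{-1/2})$ and
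$$
H=q(1-q)\frac NM\sum_mY_m^2+O_*(\varepsilon_N)=q(1-q)N\,\mathbb EY_1^2+O_*(\varepsilon_N).
$$
For the mean, put
$$
R_m=\rho_m(l(B_m)-\mu_i)-qY_m=(\rho_m-q)Y_m-\rho_m(\mu_i-p).
$$
These variables are i.i.d., and the second expression shows that they are $O_*(1/N)$. They are centered, because $\mathbb EY_m=0$ and $\mathbb E[\xi_{z,m}(l(B_m)-\mu_i)]=0$ for every $z\in D_i$. Using $q\sigma\sqrt{MN}=\kappa\sqrt q$, we obtain
$$
A+t\kappa\sqrt q=\sqrt{N/M}\sum_mR_m-\sqrt{MN}\,(\bar\rho-q)(\bar Y+t\sigma)=O_*(N^{-1/2}).
$$
Since $M\ge N^\eta$, almost surely $A\to-t\kappa\sqrt q$, $\ H\to q(1-q)\kappa^2$ and $K\to0$. The Berry–Esseen inequality now gives
$$
\mathbb P(S_z\le0\mid\mathcal F)\to\Phi\big(t/\sqrt{1-q}\big).
$$
Together with (S.3), this proves almost sure convergence for all rational $t$ simultaneously. Monotonicity in $t$ and continuity of $\Phi$ make the convergence uniform. $\square$

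**Proof of Corollary 3.2.** Choose $c>0$ with $\Phi(-c/\sqrt{1-q})<\pi_1/4$. By Lemma 3.2, the event $\{\bar Y\ge(c+1)\sigma\}$ has a positive limiting probability. On this event, every $x\in[\mu_1,\mu_1+\sigma]$ satisfies $x\le\mu_i+\bar Y-c\sigma$ for both $i$. Lemmas 3.2 and 2.2 then give, uniformly on this interval and for either choice of weights,
$$
F_\nu(x)\le\Phi\big(-c/\sqrt{1-q}\big)+o(1),\qquad F(x)\ge F(\mu_1)\ge\pi_1/2-o(1).
$$
Hence $F-F_\nu\ge\pi_1/4$ throughout the interval, with probability bounded away from zero. The 1-Lipschitz function $g(x)=\min\{\max\{x,\mu_1\},\mu_1+\sigma\}$ then gives
$$
d(\nu,\lambda)\ge\int_{\mu_1}^{\mu_1+\sigma}(F-F_\nu)\,dx\ge\pi_1\sigma/4 .\qquad\square
$$
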